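\documentclass[letterpaper,10pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}

\DeclareMathOperator{\Viab}{Viab}
\DeclareMathOperator{\Inv}{Inv}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ul}{\mathscr{U}}
\newcommand{\Real}{\mathbb{R}}

\begin{document}

\title{A Direct Proof of the Kaynama--Oishi Decentralization Theorem\\ for Cascades With Product Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The viability kernel certifies the safety of a constrained system, but it is expensive to compute in high dimensions. Kaynama and Oishi showed how to under-approximate the finite-horizon kernel when the constraint is a Cartesian product and the dynamics form a linear time-invariant (LTI) cascade actuated only in its upper subsystem. Their approximation is the product of a viability kernel and an invariance kernel of lower dimensions, and their proof passes through an auxiliary differential game. We prove the theorem in one paragraph from the definitions of the two kernels. The proof uses no game, no auxiliary lemma, and no convexity or compactness. It also applies to nonlinear time-invariant cascades with Lipschitz dynamics.
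\end{abstract}

\section{Introduction}

A controller with limited authority cannot keep a system inside its safe operating region from every initial state. The states from which it can do so form the \emph{viability kernel} \cite{Aubin}. Grid-based algorithms approximate this set for constraints of very general shape, at a cost that is exponential in the number of states. It therefore pays to split the system and work with its parts, provided that every state declared safe by the smaller computations really is safe.

Kaynama and Oishi \cite{KO} do this for LTI systems in two stages. A modified Riccati transformation, when it exists, turns the system into a cascade in which a controlled upper subsystem drives an unactuated lower one. Their Main Decentralization Result \cite[Theorem~2]{KO} then supplies the guarantee for product constraints. A state is viable if its upper component is viable and its lower component withstands every disturbance that lies, at each time, in the upper viability kernel for the remaining horizon.

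This paper makes two contributions. 1) We prove that theorem at full strength by following a single trajectory (Section~\ref{S:main}). The idea is to choose the control before the disturbance is considered, after which no game is left to analyze. 2) We deduce the soundness of the sub-interval algorithm of \cite{KO}, again for product constraints, without examining how the kernels depend on the horizon (Section~\ref{S:alg}). Section~\ref{S:riccati} recalls how the result combines with the Riccati transformation.

\subsection{Related Work}

The closest earlier work is \cite{KO} itself, which contains the only proof of this theorem that we know of. That proof establishes a product formula for decoupled systems \cite[Theorem~1]{KO} and carries it over to discriminating kernels, which are defined through non-anticipative strategies. It then compares a discriminating kernel with the viability kernel \cite[Lemma~3]{KO}. We keep one idea from that lemma, namely that the upper state is a particular disturbance, and need none of the three steps.

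Treating omitted states as disturbances goes back at least to the projection method of Mitchell and Tomlin \cite{MT}, and was developed further in \cite{CHT}. Li and Chen \cite{LC} bound such disturbances by sets computed concurrently for other subsystems, and argue by comparing Hamilton--Jacobi value functions over successive time steps. Exact reconstructions of reachable sets from self-contained subsystems appear in \cite{CHVBT}, and discrete-time cascades are studied in \cite{DL}. These papers concern different approximations from the one treated here.

A second line of work uses the guarantee of one component to discharge the assumption of another; see the assume-guarantee contracts of Saoud, Girard and Fribourg \cite{SGF}. The last step of our proof is this familiar reasoning for a cascade. Recently, Cherkaoui Dekkaki et al.\ \cite{CD} used tangent cones to show, under regularity hypotheses, that robust invariance of a fixed product set is equivalent to robust invariance of its factors. Their setting allows feedback interconnections, but has neither a control to be chosen nor a shrinking horizon.

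Our remaining ingredient is that the tail of a viable trajectory is viable, a standard observation in viability theory \cite{Aubin}. We claim none of these ideas as new. What we show is that they suffice, and the proof invokes no result from the works above.

\section{Problem Statement}

We study the time-invariant cascade
\begin{subequations}\label{E:sys}
\begin{align}
\dot x_1 &= f_1(x_1,u), \label{E:upper}\\
\dot x_2 &= f_2(x_2,x_1), \label{E:lower}
\end{align}
\end{subequations}
with $x_1\in\Real^k$, $x_2\in\Real^{n-k}$, and $u$ in a nonempty set $\U\subseteq\Real^p$, over a finite horizon $\tau>0$. Each $f_i$ is continuous, and is Lipschitz in its first argument uniformly in its second. The system in \cite[Theorem~2]{KO} is the special case
\begin{equation}\label{E:lti}
\begin{bmatrix}\dot x_1\\ \dot x_2\end{bmatrix}
=\begin{bmatrix}A_1&\mathbf 0\\ \Delta&A_2\end{bmatrix}
\begin{bmatrix}x_1\\ x_2\end{bmatrix}
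+\begin{bmatrix}B_1\\ \mathbf 0\end{bmatrix}u .
\end{equation}
For $\theta\ge0$, let $\Ul_{[0,\theta]}$ be the set of measurable, essentially bounded functions on $[0,\theta]$ with values in $\U$ almost everywhere.

\begin{defn}[Viability Kernel]\label{D:viab}
Writing $\xi_{x_0,u}$ for the trajectory from $x_0$ under the control $u$, we set
\[
\Viab_{[0,\theta]}(\K,\U):=\bigl\{x_0\in\K \mid \exists u\in\Ul_{[0,\theta]},\ \forall t\in[0,\theta],\ \xi_{x_0,u}(t)\in\K\bigr\}.
\]
The dynamics are \eqref{E:sys} when $\K\subseteq\Real^n$, and \eqref{E:upper} alone when $\K\subseteq\Real^k$.
\end{defn}

\begin{ass}\label{A:prod}
The state constraint is $\K=\K_1\times\K_2$, with $\K_1\subseteq\Real^k$ and $\K_2\subseteq\Real^{n-k}$ arbitrary.
\end{ass}

\begin{prob}[Direct Decentralization]
Under Assumption~\ref{A:prod}, certify a subset of $\Viab_{[0,\tau]}(\K,\U)$ by one kernel in $\Real^k$ and one in $\Real^{n-k}$, using only their definitions.
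\end{prob}

\subsection{Preliminaries}

\paragraph{Notation}
The map $\Pi_i$ sends $(x_1,x_2)$ to $x_i$. We write $\xi^1_{a,u}$ for the solution of \eqref{E:upper} starting at $a$, and $\xi^2_{b,v}$ for the solution of $\dot x_2=f_2(x_2,v)$ starting at $b$. The hypotheses on the $f_i$ serve only to make these absolutely continuous solutions exist and be unique for measurable, essentially bounded inputs. Solving \eqref{E:sys} means solving its two lines in turn:
\begin{equation}\label{E:traj}
\xi_{(a,b),u}=(y,\ \xi^2_{b,y}),\qquad\text{where } y=\xi^1_{a,u}.
\end{equation}

\begin{defn}[Invariance Kernel]\label{D:inv}
Let $\D(t)\subseteq\Real^k$ for $t\in[0,\theta]$. A disturbance $v\colon[0,\theta]\to\Real^k$ is \emph{admissible} for $\D(\cdot)$ if it is measurable and essentially bounded, and $v(t)\in\D(t)$ almost everywhere. We set
\[
\Inv_{[0,\theta]}(\K_2,\D(\cdot)):=\bigl\{b\in\K_2\mid \forall v \text{ admissible},\ \forall t\in[0,\theta],\ \xi^2_{b,v}(t)\in\K_2\bigr\}.
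\]
A single set in place of $\D(\cdot)$ stands for a constant map.
\end{defn}

Enlarging the sets $\D(t)$ can only shrink this kernel. In \cite{KO} the sets $\U$ and $\K$ are compact, so that essential boundedness is automatic and the kernels above agree with the ones used there.

\section{Decentralized Viability Along a Single Trajectory}

We first use an example to show what the disturbance set must accomplish. The theorem and its consequences follow.

\subsection{Why the Full-Horizon Kernel is Insufficient as a Disturbance Set}

\begin{ex}\label{Ex}
Let $\dot x_1=u$ and $\dot x_2=x_1$, with $\U=[1,2]$, $\K_1=\K_2=[0,1]$ and $\tau=1$. The upper state moves to the right with least possible speed $1$, so $\Viab_{[0,1-t]}(\K_1,\U)=[0,t]$. The only upper trajectory that is viable over the whole horizon is $x_1(t)=t$, and along it $x_2(t)=x_2(0)+t^2/2$. Hence
\[
\Viab_{[0,1]}(\K,\U)=\{0\}\times[0,\tfrac12].
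\]
For each of the following disturbance sets, the worst disturbance is the right endpoint, which gives
\[
\Inv_{[0,1]}(\K_2,\D(\cdot))=
\begin{cases}
[0,1] & \text{if } \D(t)=\{0\}=\Viab_{[0,1]}(\K_1,\U),\\
\{0\} & \text{if } \D(t)=[0,1]=\K_1,\\
[0,\tfrac12] & \text{if } \D(t)=[0,t]=\Viab_{[0,1-t]}(\K_1,\U).
\end{cases}
\]
After taking the product with the upper kernel $\{0\}$, the first choice accepts unsafe states, the second discards safe ones, and the third is exact.
\end{ex}

The first two outcomes are the ones that Kaynama and Oishi warn of at the end of their proof. The first choice fails because the upper trajectory leaves the disturbance set. For the third choice this cannot happen to a viable upper trajectory, and that is the only point that needs to be checked.

\subsection{The Decentralization Theorem}\label{S:main}

\begin{thm}[{Main Decentralization Result; \cite[Theorem~2]{KO} for LTI dynamics}]\label{T:main}
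Consider the cascade \eqref{E:sys} under Assumption~\ref{A:prod}, and let $\V(t):=\Viab_{[0,\tau-t]}(\K_1,\U)$ for $t\in[0,\tau]$. Then
\begin{equation}\label{E:main}
\Viab_{[0,\tau]}(\K,\U)\ \supseteq\ \Viab_{[0,\tau]}(\K_1,\U)\times\Inv_{[0,\tau]}(\K_2,\V(\cdot)).
\end{equation}
\end{thm}

\begin{proof}
Let $(a,b)$ belong to the right-hand side. Choose $u\in\Ul_{[0,\tau]}$ such that $y:=\xi^1_{a,u}$ stays in $\K_1$ on $[0,\tau]$. For each $t\in[0,\tau]$, the shifted control $u(t+\cdot)$ produces from $y(t)$ the trajectory $y(t+\cdot)$, which stays in $\K_1$ on $[0,\tau-t]$. Hence $y(t)\in\V(t)$. The continuous function $y$ is therefore an admissible disturbance for $\V(\cdot)$, so $\xi^2_{b,y}$ stays in $\K_2$ on $[0,\tau]$ by the choice of $b$. Thus $\xi_{(a,b),u}=(y,\xi^2_{b,y})$ stays in $\K_1\times\K_2=\K$.
\end{proof}

\begin{rem}[Full Strength]
For nonempty $\K$ we have $\K_i=\Pi_i\K$, so under the dynamics \eqref{E:lti} the inclusion \eqref{E:main} is exactly that of \cite[Theorem~2]{KO}. The product form of $\K$ is a standing hypothesis there \cite[Assumption~1 and Remark~2]{KO}. It cannot be dropped, since for zero dynamics the inclusion reads $\K\supseteq\Pi_1\K\times\Pi_2\K$. The proof also identifies safe controls: from a point of the product in \eqref{E:main}, \emph{every} control that keeps $x_1$ in $\K_1$ keeps the full state in $\K$.
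\end{rem}

\begin{rem}[Comparison With the Original Proof]
In the game of \cite{KO} the control is a response $\rho[v]$ to the disturbance. Substituting $v=x_1$ therefore calls for a solution of $v=\xi^1_{a,\rho[v]}$ that is admissible for $\V(\cdot)$. Both its existence and its admissibility are left implicit there. Choosing $u$ first removes the circular dependence, and the shift by $t$ proves admissibility.

The proof in \cite{KO} also discusses continuity, compactness and convexity of $\V(\cdot)$, taking $\Pi_1\K$ to be convex. None of these properties is needed. In particular, Theorem~\ref{T:main} covers the nonconvex constraint of the six-dimensional example in \cite[Section~5.2]{KO}.
\end{rem}

\subsection{Soundness of the Sub-Interval Algorithm}\label{S:alg}

Fix an integer $N\ge1$ and let $q=\tau/N$. Starting from $\V_N=\K_1$ and $\C_N=\K_2$, define for $i=N-1,\dots,0$
\begin{equation}\label{E:alg}
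\V_i:=\Viab_{[0,q]}(\V_{i+1},\U),\qquad \C_i:=\Inv_{[0,q]}(\C_{i+1},\D_{i+1}),
\end{equation}
where $\D_{i+1}$ is any set containing $\V_{i+1}$. The choice $\D_{i+1}=\V_{i+1}$ gives \cite[Algorithm~1]{KO}. Taking the interval hull of $\V_{i+1}$ gives the variant in \cite[Section~5.1]{KO}.

\begin{prop}\label{P:alg}
For the cascade \eqref{E:sys} under Assumption~\ref{A:prod}, the recursion \eqref{E:alg} yields $\V_0\times\C_0\subseteq\Viab_{[0,\tau]}(\K,\U)$.
\end{prop}

\begin{proof}
Apply Theorem~\ref{T:main} with horizon $q$ and constraint $\V_{i+1}\times\C_{i+1}$. The disturbance sets in that application lie in $\V_{i+1}\subseteq\D_{i+1}$, so
\[
\V_i\times\C_i\subseteq\Viab_{[0,q]}(\V_{i+1}\times\C_{i+1},\U).
\]
The products thus increase with $i$ up to $\K$. From any point of $\V_i\times\C_i$, some control of duration $q$ keeps the state in $\V_{i+1}\times\C_{i+1}\subseteq\K$, endpoint included. Concatenate such controls for $i=0,\dots,N-1$.
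\end{proof}

\subsection{Exactness in the Upper Subspace}

\begin{cor}
In the setting of Theorem~\ref{T:main}, if $\Inv_{[0,\tau]}(\K_2,\V(\cdot))$ is nonempty, then
\[
\Pi_1\Viab_{[0,\tau]}(\K,\U)=\Viab_{[0,\tau]}(\K_1,\U).
\]
\end{cor}

\begin{proof}
By \eqref{E:traj}, the upper component of a trajectory in $\K$ is a trajectory of \eqref{E:upper} in $\K_1$, which gives ``$\subseteq$''. Projecting \eqref{E:main} gives ``$\supseteq$'', because the second factor is nonempty.
\end{proof}

This identity is stated in \cite[Section~3.4]{KO} without the nonemptiness condition, but it can then fail. Take $\K_2=[0,\frac14]$ in Example~\ref{Ex}. The only viable upper trajectory increases $x_2$ by $\frac12$, so the full kernel is empty, while the upper kernel is $\{0\}$.

\section{Use With the Riccati-Based Transformation}\label{S:riccati}

For completeness we connect Theorem~\ref{T:main} to a general LTI system $\dot x=Ax+Bu$, partitioned into blocks $A_{ij}$ and $B_i$ according to $\Real^k\times\Real^{n-k}$. The block computation below is that of \cite[Theorems~3 and~4]{KO}, and we claim no simplification of it. For $L\in\Real^{(n-k)\times k}$ and $M\in\Real^{k\times(n-k)}$, put
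\[
P:=A_{11}-A_{12}L,\qquad Q:=A_{22}+LA_{12},\qquad R:=LP+A_{21}-A_{22}L,
\]
\[
T_1:=\begin{bmatrix}I&\mathbf 0\\-L&I\end{bmatrix},\qquad
T_2:=\begin{bmatrix}I&M\\ \mathbf 0&I\end{bmatrix},\qquad T:=T_1T_2 .
\]

\begin{cor}
Suppose that $LB_1+B_2=\mathbf 0$, that $PM-MQ-MRM+A_{12}=\mathbf 0$, and that $T^{-1}\K=\K_1\times\K_2$. Then the viability kernel of $\K$ under $\dot x=Ax+Bu$ contains
\[
T\bigl(\Viab_{[0,\tau]}(\K_1,\U)\times\Inv_{[0,\tau]}(\K_2,\V(\cdot))\bigr),
\]
where both factors and $\V(\cdot)$ are formed under \eqref{E:lti} with $A_1=P-MR$, $\Delta=R$ and $A_2=Q+RM$.
\end{cor}

\begin{proof}
Multiplying out and using the two matrix equations,
\[
T_1^{-1}AT_1=\begin{bmatrix}P&A_{12}\\R&Q\end{bmatrix},\qquad
T^{-1}AT=\begin{bmatrix}P-MR&\mathbf 0\\R&Q+RM\end{bmatrix},\qquad
T^{-1}B=\begin{bmatrix}B_1\\ \mathbf 0\end{bmatrix}.
\]
Theorem~\ref{T:main} therefore applies in the coordinates $T^{-1}x$. The map $T$ takes a trajectory in $T^{-1}\K$ to a trajectory of the original system in $\K$ with the same control.
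\end{proof}

Such matrices $L$ and $M$ need not exist. Sufficient conditions, and a way of choosing $L$ so as to reduce the coupling $R$, are discussed in \cite[Section~4.1]{KO}.

\section{Conclusions and Future Work}

For a time-invariant cascade with a product constraint, the decentralization theorem of Kaynama and Oishi rests on one fact: a viable upper trajectory is among the disturbances that the lower invariance kernel already guards against. Once the control is fixed, the theorem follows from the definitions, and the sub-interval algorithm is justified by applying it repeatedly.

The argument uses the one-way coupling to construct the upper trajectory first, so it does not apply as it stands to subsystems that drive each other. It also gives no estimate of the gap between the two sides of \eqref{E:main}. That question was raised in \cite{KO} and is not addressed here.

\end{document}
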